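\documentclass[aps,twocolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A logarithmic law for the least entropy production compatible with non-orthogonal eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy production rate of a linear Langevin system is a sum over the Chalker-Mehlig overlaps of its drift matrix, and large overlaps have been proposed as a source of strong dissipation. We determine how much dissipation the diagonal overlaps force. We take white noise of unit covariance, fix $N$ distinct eigenvalues in a given compact subset of the open left half-plane, and measure entropy production in excess of that of a normal matrix. For every such spectrum, a complex drift matrix can have all its diagonal overlaps at least $K$ at an excess $O(\log K)$, uniformly in $N$, provided $2\le K\le e^{cN}$. We also prove a lower bound for every matrix with such a spectrum. It is asymptotically attained when the eigenvalues fill a planar domain regularly and the overlaps, prescribed for all but $o(N)$ eigenvalues, diverge subexponentially in $N$ with a positive continuous logarithmic profile. The least excess is then the area integral of the logarithm of the overlap, with weight $|\lambda|^2/(2\pi|\re\lambda|^3)$. A complex Ginibre matrix shifted by a fixed $-\mu<-1$ has an excess of order $N$. Its eigenvalues and all but $o(N)$ of its diagonal overlaps can be reproduced at an excess $(1+o(1))\log N/(2\sqrt{\mu^2-1})$, and at no smaller one.
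\end{abstract}

\maketitle

Small fluctuations about a stable state are described by a multivariate Ornstein-Uhlenbeck process, whose distance from equilibrium is measured by the entropy production rate~\cite{GL}. A generic drift matrix is non-normal, and the non-orthogonality of its eigenvectors is recorded by the overlaps of Chalker and Mehlig~\cite{CM}. Fyodorov, Gudowska-Nowak, Nowak and Tarnowski~\cite{FGNT} wrote the entropy production as a sum over these overlaps. They argued that the growth of the diagonal overlaps with the dimension strongly enhances dissipation, and evaluated the rate for the Ginibre and Rajan-Abbott models. Related enhancement has been reported for directed networks~\cite{NK} and two-dimensional models~\cite{TS}, and an expansion in directed walks has extended the Ginibre formula to other ensembles~\cite{CGN}. The closest general result is due to Nagayama, Kolchinsky and Ito~\cite{NKI}. They proved that, at fixed spectrum, entropy production is smallest exactly for normal matrices, and bounded the excess from below by the speed-up of relaxation. To our knowledge, the least excess compatible with overlaps of a given size has not been determined.

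This letter determines it for the dynamics
\begin{equation}
\dot x=Ax+\xi(t),\qquad \langle\xi(t)\xi^\dagger(t')\rangle=\mathbf 1\,\delta(t-t').
\end{equation}
We first express the excess through the resolvent of $A$ and give a lower bound in terms of the logarithms of the overlaps. Next we construct matrices showing that the logarithm cannot be replaced by any faster growing function. We then identify the exact constant for regular spectra and apply it to the Ginibre ensemble. All proofs are in the Supplemental Material.

Let $A$ be an $N\times N$ matrix with distinct eigenvalues $\lambda_k$ in a compact set $\cK\subset\{\re\lambda<0\}$. Its biorthogonal eigenvectors define the overlaps $O_{kl}=\langle L_k|L_l\rangle\langle R_l|R_k\rangle$. The stationary covariance solves $AC_0+C_0A^\dagger=-\mathbf 1$, and the entropy production rate is~\cite{GL,FGNT}
\begin{align}
\Phi&=2\,\tr AC_0A^\dagger+\re\tr A\nonumber\\
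&=\re\sum_{k,l}O_{kl}\,\lambda_k\frac{\lambda_k-\bar\lambda_l}{\lambda_k+\bar\lambda_l}.\label{phi}
\end{align}
We allow complex $A$, as in the ensembles of Ref.~\cite{FGNT}. In that case $\Phi$ is half the rate of the real system formed by $\re x$ and $\im x$.

A normal matrix has $\Phi=\Phi_0=\sum_k(\im\lambda_k)^2/|\re\lambda_k|$, so the effect of the eigenvectors is the excess $\delta\Phi=\Phi-\Phi_0$. For a matrix $X$ with eigenvalues $\zeta_j$, let $d(X)^2=\|X\|_F^2-\sum_j|\zeta_j|^2$ be the squared departure from normality~\cite{Henrici}. Parseval's identity gives
\begin{equation}
\delta\Phi=\frac1\pi\int_{-\infty}^{\infty}\omega^2\,d\big((i\omega-A)^{-1}\big)^2\,d\omega .\label{freq}
\end{equation}
This recovers the inequality $\delta\Phi\ge0$ of Ref.~\cite{NKI}. It also singles out the weight
\begin{equation}
w(\lambda)=\frac1\pi\int_{-\infty}^\infty\frac{\omega^2\,d\omega}{|i\omega-\lambda|^4}=\frac{|\lambda|^2}{2|\re\lambda|^3}.\label{w}
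\end{equation}

Any lower bound must take account of the spacing of the eigenvalues, since a very close pair acquires large overlaps under a very weak coupling. We measure this crowding by
\begin{equation}
c_k(\ell)=2\sum_{j\ne k}\log_+\frac{\ell}{|\lambda_j-\lambda_k|},
\end{equation}
where $\log_+=\max(\log,0)$. Let $n_k(\rho)$ be the largest number of eigenvalues in a closed disc of radius $\rho$ that contains $\lambda_k$. Put $\gamma=\min_{\cK}|\re\lambda|$ and $\chi=1+\mathrm{diam}(\cK)/\gamma$.

\medskip\noindent{\bf Theorem 1.} {\it Let $A$ have distinct eigenvalues in $\cK$. For all $0<\rho\le\gamma/2$ and $0<\eps<1$,
\begin{equation}
\delta\Phi\ge\theta\sum_{k=1}^N\frac{\rho^2w(\lambda_k)}{n_k(\rho)}\Big[\log\frac{O_{kk}}{25}-c_k(\ell)\Big]_+,\label{lower}
\end{equation}
where $\ell=5\chi^2\rho/\eps$ and $\theta=\frac{1-\eps}{1+\eps}(1+\rho/\gamma)^{-4}$.}\medskip

The quantity $\pi\rho^2/n_k$ is the local area per eigenvalue. Thus (\ref{lower}) is a Riemann sum for $\pi^{-1}\int w\log O\,d^2\lambda$. It rests on the following inequality, valid for every square matrix $X$ and every $\eta>0$:
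\begin{equation}
\int_{\mathbb C}\log\frac{\det[(X-z)(X-z)^\dagger+\eta^2]}{\prod_j(|\zeta_j-z|^2+\eta^2)}\,d^2z\le\pi\,d(X)^2.\label{area}
\end{equation}
The numerator is the standard regularized determinant of non-Hermitian random matrix theory~\cite{JNPZ}, but we have not found (\ref{area}) in the literature.

The nearest classical estimate is Smith's bound on eigenvalue condition numbers~\cite{Smith}. It implies $d(A)^2\ge\Delta_k^2\log O_{kk}$, where $\Delta_k$ is the distance from $\lambda_k$ to the rest of the spectrum. That bound treats one eigenvalue at a time, and at the Ginibre spacing $\Delta_k\sim N^{-1/2}$ it carries a factor $1/N$. Inequality (\ref{area}) allows the contributions of all eigenvalues to be added, which removes this factor.

One might expect the true dependence on the overlaps to be much stronger, because (\ref{phi}) is linear in them. The next result excludes this for every spectrum.

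\medskip\noindent{\bf Theorem 2.} {\it There is a constant $C$, depending only on $\cK$, with the following property. For every $K\ge2$ and any $N\ge C\log K$ distinct points of $\cK$, some complex matrix with these eigenvalues satisfies
\begin{equation}
\min_kO_{kk}\ge K,\qquad\delta\Phi\le C\log K .
\end{equation}}

In these examples the off-diagonal terms of (\ref{phi}) cancel the contribution of the large diagonal overlaps up to a logarithmic remainder.

We now turn to the exact constant. Consider, for each $N$, a set of $N$ distinct eigenvalues, possibly random, that lies in $\cK$ with probability tending to one. All limits, including the symbols $o(1)$ and $o(N)$, are understood in probability. Let $\cD\subset\cK$ be an open set whose boundary has zero area, and let $\varrho$ be a positive continuous function on $\cK$. We call the spectra {\it regular} if two conditions hold for every deterministic sequence $h\to0$ with $Nh^2\to\infty$.

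(R1) Let $n(Q)$ count the eigenvalues in a cell $Q$ of the square grid of mesh $h$. Then $\sum_Q|n(Q)/N-\int_{Q\cap\cD}\varrho|\to0$.

(R2) The ratio $\sum_kc_k(h)/(N^2h^2)$ is bounded in probability.

\noindent The first condition is a local law in the mean, and the second excludes abnormal clustering. Both hold for the shifted complex Ginibre ensemble.

\medskip\noindent{\bf Theorem 3.} {\it Let the spectra be regular, let $L=L_N$ be deterministic with $L\to\infty$ and $L/N\to0$, and let $g$ be positive and continuous on $\cK$. Let $K_1,\dots,K_N\ge1$ be target values such that, for each $\eps>0$, only $o(N)$ indices have $|L^{-1}\log K_k-g(\lambda_k)|>\eps$. Put
\begin{equation}
I=\frac1{2\pi}\int_{\cD}g(\lambda)\frac{|\lambda|^2}{|\re\lambda|^3}\,d^2\lambda .\label{I}
\end{equation}
(a) Any matrices with these eigenvalues, and with $O_{kk}\ge K_k$ for all but $o(N)$ indices, have $\delta\Phi\ge(I-o(1))L$.

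\noindent(b) There are matrices with these eigenvalues that have $O_{kk}=K_k$ for all but $o(N)$ indices and $\delta\Phi=(I+o(1))L$. They can be chosen real if the eigenvalues, the targets, $\cD$ and $g$ are symmetric under complex conjugation.}\medskip

The density $\varrho$ does not appear in (\ref{I}). The construction explains why. We pack $\cD$ with small discs. In each disc, $O(L)$ eigenvalues near the rim are coupled into a block whose resolvent is exponentially large in the interior. The interior eigenvalues are attached weakly to this block, and all of them acquire large overlaps at a negligible further cost. The cost of the block is proportional to the area of the disc, whatever the number of eigenvalues inside.

As an example, take $A=X-\mu\mathbf 1$ with fixed $\mu>1$, where $X$ is a complex Ginibre matrix with entries of variance $1/N$. For $g=1$ the integral (\ref{I}) equals $1/(2\sqrt{\mu^2-1})$. If $K\to\infty$ and $\log K=o(N)$, the least excess at which all but $o(N)$ of these eigenvalues have overlaps at least $K$ is therefore
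\begin{equation}
\delta\Phi_{\min}=(1+o(1))\frac{\log K}{2\sqrt{\mu^2-1}}.\label{gin}
\end{equation}
The overlaps of $A$ itself are typically of order $N$~\cite{CM,BD,Fy}, and we may use them as targets.

\medskip\noindent{\bf Corollary.} {\it The matrix $A=X-\mu\mathbf 1$ has $\delta\Phi\ge(1-o(1))N/[3\pi(\mu+2)]$. Among matrices with the same eigenvalues, and with the same $O_{kk}$ for all but $o(N)$ indices, the least excess is $(1+o(1))\log N/(2\sqrt{\mu^2-1})$.}\medskip

In conclusion, large diagonal overlaps do force additional dissipation on a regular spectrum, as suggested in Ref.~\cite{FGNT}, but the amount they force is logarithmic and is given by (\ref{I}). The extensive excess of the Ginibre model cannot be deduced from its eigenvalues and typical diagonal overlaps, which guarantee only a term of order $\log N$. Our sharp result keeps the spectrum away from the imaginary axis and assumes $\log K=o(N)$. The critical case $\mu\to1$, where (\ref{gin}) diverges, and the exact constant for exponentially large overlaps remain open.

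\section*{Supplemental Material}

\subsection*{Excess entropy production in Fourier space}

Put $G=(i\omega-A)^{-1}$, so that $C_0=\frac1{2\pi}\int GG^\dagger d\omega$. The number $d(X)$ is the Frobenius norm of the strictly triangular part of any Schur form of $X$. Since $AG=i\omega G-\mathbf 1$, we have $d(AG)=|\omega|\,d(G)$. Hence
\begin{align*}
2\,\tr AC_0A^\dagger&=\frac1\pi\int\|AG\|_F^2\,d\omega\\
&=\sum_k\frac{|\lambda_k|^2}{|\re\lambda_k|}+\frac1\pi\int\omega^2d(G)^2d\omega .
\end{align*}
Adding $\re\tr A$ gives (\ref{freq}). The excess is unitarily invariant and additive over orthogonal direct sums.

Write $A=\Lambda+T$ in Schur form, with $\Lambda$ diagonal, and put $G_0=(i\omega-\Lambda)^{-1}$. The strictly triangular part of $G$ is $G-G_0=GTG_0$. This has two consequences.

First, let $A=c\mathbf 1+rY$ with $\re c<0$ and $r\|Y\|<|\re c|$. Both $\|G\|$ and $\|G_0\|$ are at most $(|i\omega-c|-r\|Y\|)^{-1}$. By (\ref{freq}) and (\ref{w}),
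\begin{equation}
\delta\Phi\le\Big(1-\frac{r\|Y\|}{|\re c|}\Big)^{-4}w(c)\,r^2d(Y)^2 .\label{cost}
\end{equation}
Second, $d(A)\le(|\omega|+\|A\|)^2d(G)$ for every stable $A$, so
\begin{equation}
\delta\Phi\ge\frac{2\,d(A)^2}{3\pi\|A\|}.\label{crude}
\end{equation}

\subsection*{The area inequality}

Let $\sigma_j(z)$ be the singular values of $X-z$. For $s>0$ define
\begin{align*}
W_s(z)&=2\sum_j\log\max(\sigma_j(z),s),\\
W_s^0(z)&=2\sum_j\log\max(|\zeta_j-z|,s),
\end{align*}
and $U_s=W_s-W_s^0$. In terms of exterior powers,
\begin{equation}
W_s(z)=\max_{0\le p\le N}2\log\big(s^{N-p}\|{\textstyle\bigwedge^p}(X-z)\|\big).\label{ext}
\end{equation}
Thus $W_s$ is subharmonic. Replacing the norm by the spectral radius gives $W_s^0$, so $U_s\ge0$. This is Weyl's inequality~\cite{Weyl}.

The probability measure $dm_\eta(s)=2s\eta^2(s^2+\eta^2)^{-2}ds$ on $(0,\infty)$ satisfies
\[
\log(\sigma^2+\eta^2)=\int2\log\max(\sigma,s)\,dm_\eta(s),
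\]
as an integration by parts shows. The integrand $F(z)$ of (\ref{area}) is therefore
\begin{equation}
F(z)=\int U_s(z)\,dm_\eta(s)\ge0 .\label{mix}
\end{equation}

We integrate $F$ along the horizontal line $z=x+iy$. Put
\[
M=\begin{pmatrix}X-iy&\eta\\-\eta&X^\dagger+iy\end{pmatrix}.
\]
For real $x$,
\[
\det(M-x)=\det[(X-z)(X-z)^\dagger+\eta^2]>0 .
\]
The eigenvalues of $M$ thus form $N$ conjugate pairs $\nu_j,\bar\nu_j$ with $\im\nu_j>0$. For $\im\nu>0$, the integral of $\log[|x-\nu|^2/(x^2+1)]$ over $[-R,R]$ tends to $2\pi(\im\nu-1)$ as $R\to\infty$. With $f(t)=\sqrt{t^2+\eta^2}$, we obtain
\[
\int F(x+iy)\,dx=2\pi\sum_j\big[\im\nu_j-f(\im\zeta_j-y)\big].
\]

Let $H=(X-X^\dagger)/2i$ have eigenvalues $h_j$. Then
\[
\frac{M-M^\dagger}{2i}=\begin{pmatrix}H-y&-i\eta\\i\eta&y-H\end{pmatrix}
\]
has eigenvalues $\pm f(h_j-y)$. Its trace over the invariant subspace of $M$ belonging to $\nu_1,\dots,\nu_N$ equals $\sum_j\im\nu_j$. This trace is at most the sum of its positive eigenvalues, which is Ky Fan's argument~\cite{Fan}. Hence
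\[
\int F(x+iy)\,dx\le2\pi\sum_j\big[f(h_j-y)-f(\im\zeta_j-y)\big].
\]
For real $t$, the integral of $f(t-y)-f(y)$ over $|y|\le R$ tends to $t^2$. Since $F\ge0$, it follows that
\[
\int F\,d^2z\le2\pi\Big[\|H\|_F^2-\sum_j(\im\zeta_j)^2\Big]=\pi\,d(X)^2,
\]
where the last equality is read off from the Schur form. This proves (\ref{area}).

Now let $0<a<b$ and take $\eta=\sqrt{ab}$. Then $m_\eta([a,b])=(b-a)/(b+a)$. By (\ref{mix}), some $s\in[a,b]$ satisfies
\begin{equation}
\int U_s\,d^2z\le\pi\,\frac{b+a}{b-a}\,d(X)^2.\label{goods}
\end{equation}

\subsection*{Lower bound on entropy production}

We prove Theorem 1. Fix $\omega$, and put $\varphi(z)=1/(i\omega-z)$ and $X=\varphi(A)$. The matrix $X$ has eigenvalues $\zeta_j=\varphi(\lambda_j)$ and the same overlaps as $A$. Let $r=\mathrm{dist}(i\omega,\cK)\ge\gamma$, so that $r\le|i\omega-\lambda_j|\le\chi r$. Choose $s$ as in (\ref{goods}), with $a=\rho/r^2$ and $b=a/\eps$. Let $D_k$ be the closed disc of radius $\rho$ about $\lambda_k$, and let $\langle\cdot\rangle_k$ denote the area average over $z\in D_k$.

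The adjugate of $X-\zeta_k$ equals $|R_k\rangle\langle L_k|\prod_{j\ne k}(\zeta_j-\zeta_k)$, an identity that also underlies Ref.~\cite{Smith}. Its norm is that of $\bigwedge^{N-1}(X-\zeta_k)$. Subharmonicity of $W_s\circ\varphi$ and the term $p=N-1$ in (\ref{ext}) give
\begin{equation}
\langle W_s\circ\varphi\rangle_k\ge\log(s^2O_{kk})+2\sum_{j\ne k}\log|\zeta_j-\zeta_k|.\label{Wlow}
\end{equation}

On $D_k$ we have $|i\omega-z|\ge r/2$, so $|\varphi(z)-\zeta_k|\le2\rho/r^2\le2s$. If $|\zeta_j-\zeta_k|>3s$, the $j$th term of $W_s^0\circ\varphi$ is harmonic on $D_k$, with average $2\log|\zeta_j-\zeta_k|$. Otherwise that term is at most $2\log5s$. Therefore
\begin{equation}
\langle W^0_s\circ\varphi\rangle_k\le2\sum_j\log\max(|\zeta_j-\zeta_k|,5s).\label{Wup}
\end{equation}
Moreover, $|\zeta_j-\zeta_k|\ge|\lambda_j-\lambda_k|/(\chi r)^2$ and $s\le\rho/(\eps r^2)$, so
\[
\frac{5s}{|\zeta_j-\zeta_k|}\le\frac{\ell}{|\lambda_j-\lambda_k|}.
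\]
Subtracting (\ref{Wup}) from (\ref{Wlow}), and recalling that $U_s\ge0$, we find
\[
\langle U_s\circ\varphi\rangle_k\ge E_k:=\big[\log(O_{kk}/25)-c_k(\ell)\big]_+ .
\]

If a point lies in exactly $p$ of the discs $D_k$, each of the corresponding indices has $n_k\ge p$. Hence $\sum_k\mathbf 1_{D_k}/n_k\le1$. The map $\varphi$ is injective, and on $D_k$ its Jacobian obeys
\[
|\varphi'(z)|^2\ge(1+\rho/\gamma)^{-4}|i\omega-\lambda_k|^{-4}.
\]
Changing variables in (\ref{goods}) now yields
\[
d\big((i\omega-A)^{-1}\big)^2\ge\theta\sum_k\frac{\rho^2}{n_k}\frac{E_k}{|i\omega-\lambda_k|^4}.
\]
The numbers $E_k$ do not depend on $\omega$. Inserting this bound in (\ref{freq}) and using (\ref{w}) proves (\ref{lower}).

\subsection*{Blocks with large overlaps}

Our building block is the classical compressed shift associated with a finite Blaschke product~\cite{Nik}. A half-plane version of its overlap formula appears in single-channel scattering~\cite{FM}. We derive the properties that we need.

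Take distinct points $a_1,\dots,a_n$ in the open unit disc, and put
\[
e_j=\sqrt{1-|a_j|^2},\qquad b(z)=\prod_j\frac{z-a_j}{1-\bar a_jz}.
\]
On $\mathbb C^n\oplus\mathbb C$, let $\mathcal U_j$ act on the coordinates $j$ and $n+1$ by the unitary matrix $\left(\begin{smallmatrix}a_j&e_j\\e_j&-\bar a_j\end{smallmatrix}\right)$. Write
\[
\mathcal U=\mathcal U_1\cdots\mathcal U_n=\begin{pmatrix}S&u\\ *&*\end{pmatrix}.
\]
Then $S$ is upper triangular with diagonal $(a_j)$, and $SS^\dagger+uu^\dagger=\mathbf 1$. In particular $\|S\|\le1$, $|u|\le1$ and
\begin{equation}
d(S)^2\le\sum_j(1-|a_j|^2).\label{dS}
\end{equation}

For $z\ne a_j$, the $j$th factor sends the pair $(e_j\phi/(z-a_j),\ \phi)$ to
\[
\Big(\frac{ze_j\phi}{z-a_j},\ \frac{1-\bar a_jz}{z-a_j}\,\phi\Big).
\]
Applying the factors in turn gives $\mathcal U(v,1)=(zv,1/b(z))$, with $v=(z-S)^{-1}u$. Unitarity implies, for $|z|<1$,
\begin{equation}
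|(z-S)^{-1}u|^2=\frac{|b(z)|^{-2}-1}{1-|z|^2}.\label{res}
\end{equation}
The residue of $v$ at $a_k$ is $|R_k\rangle\langle L_k|u\rangle$. The relation $SS^\dagger+uu^\dagger=\mathbf 1$ gives $|\langle L_k|u\rangle|^2=e_k^2\langle L_k|L_k\rangle$. Letting $z\to a_k$ in (\ref{res}), we obtain
\begin{equation}
O_{kk}(S)=\prod_{j\ne k}\Big|\frac{1-\bar a_ja_k}{a_k-a_j}\Big|^2.\label{OS}
\end{equation}

Further distinct eigenvalues $z_k$ in the unit disc, different from the $a_j$, can be attached to this block. For a real vector $t$ with $|t|\le1$, put
\begin{equation}
Y=\begin{pmatrix}S&ut^T\\0&\mathrm{diag}(z_k)\end{pmatrix}.\label{Y}
\end{equation}
Then $\|Y\|\le2$ and $d(Y)^2\le d(S)^2+1$. The left eigenvector for $z_k$ is a coordinate vector. The right eigenvector is the same coordinate vector with upper component $t_k(z_k-S)^{-1}u$. By (\ref{res}), the overlap at $z_k$ is
\begin{equation}
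O_{kk}(Y)=1+t_k^2\,\frac{|b(z_k)|^{-2}-1}{1-|z_k|^2}.\label{leaf}
\end{equation}
It does not depend on the other entries of $t$.

\subsection*{Construction for an arbitrary spectrum}

We prove Theorem 2. All constants in this subsection depend only on $\cK$. Fix a disc with centre $c_0<0$ and radius $r_0<|c_0|$, and a number $\vartheta\in[1/2,1)$, such that $|\lambda-c_0|\le\vartheta r_0$ on $\cK$. This is possible for large $|c_0|$. Put
\[
q=\frac{2\vartheta}{1+\vartheta^2}<1,\qquad n=1+\Big\lceil\frac{\log K}{2\log(1/q)}\Big\rceil .
\]
Since $K\ge2$, we have $n\le C\log K\le N$ for a suitable $C$.

We group the eigenvalues by the space-filling curve method, familiar from the travelling salesman problem~\cite{Steele}. A Hilbert curve maps $[0,1]$ onto a square containing $\cK$ and is H\"older continuous with exponent $1/2$. Choose one preimage of each eigenvalue and order the eigenvalues by these preimages. Cut the list into consecutive groups of sizes between $n$ and $2n-1$. The groups occupy disjoint parameter intervals, so their diameters $D_\alpha$ satisfy $\sum_\alpha D_\alpha^2\le C_1$.

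If $D_\alpha\le\gamma/4$, let $c$ be a member of the group and put $r=2D_\alpha$. Otherwise take $c=c_0$ and $r=r_0$. In both cases the points $a_j=(\lambda_j-c)/r$ of the group satisfy $|a_j|\le\vartheta$, so
\[
\Big|\frac{a_k-a_j}{1-\bar a_ja_k}\Big|\le q .
\]
Assign to the group the block $c\mathbf 1+rS$. By (\ref{OS}), all its diagonal overlaps are at least $q^{-2(n-1)}\ge K$.

In both cases $r\le C_2D_\alpha$, and $r/|\re c|$ is bounded away from one. By (\ref{cost}) and (\ref{dS}), the block has excess at most $C_3nD_\alpha^2$. The direct sum of the blocks therefore has $\delta\Phi\le C_1C_3n=O(\log K)$.

\subsection*{The exact constant for regular spectra}

We prove Theorem 3. Fix $0<\eps<1/4$. For a grid of mesh $h$ as in (R1), call a cell $Q$ {\it typical} if $Q\subset\cD$ and
\[
\Big|n(Q)-N\int_Q\varrho\Big|\le\eps N\int_Q\varrho .
\]
By (R1) and the positivity of $\varrho$, the atypical cells inside $\cD$ have total area $o(1)$. The $O(h)$-neighbourhood of $\partial\cD$ also has area $o(1)$. Using (R1) again, we conclude the following for any fixed integer $p$: all but $o(N)$ eigenvalues lie in cells whose neighbours within $p$ grid steps are all typical. Condition (R1) also implies that the empirical eigenvalue measure converges weakly to $\varrho\mathbf 1_{\cD}\,d^2\lambda$.

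{\it Part (a).} Apply Theorem 1 with $N\rho^2=\sqrt L$, and use the grid of mesh $h=\eps\rho$. Then $\rho\to0$ and $N\ell^2=O(\sqrt L)$. By (R2), $c_k(\ell)\le L^{3/4}$ for all but $o(N)$ indices.

The cells meeting a disc of radius $\rho$ lie in the concentric disc of radius $(1+2\eps)\rho$. Hence, for all but $o(N)$ indices,
\[
n_k(\rho)\le(1+2\eps)^3\pi\rho^2N\,[\varrho(\lambda_k)+o(1)].
\]
Also $\log O_{kk}\ge(1-\eps)Lg(\lambda_k)$ for all but $o(N)$ indices. Every term in (\ref{lower}) is nonnegative, so the exceptional indices may be dropped. As $gw/\varrho$ is bounded and continuous on $\cK$, we get
\[
\frac{\delta\Phi}L\ge\frac{(1-\eps)^2}{(1+2\eps)^4}\,\frac1{\pi N}\sum_k\frac{g(\lambda_k)w(\lambda_k)}{\varrho(\lambda_k)}-o(1).
\]
The normalized sum tends to $\pi^{-1}\int_{\cD}gw=I$. Letting $\eps\to0$ proves (a).

{\it Part (b).} We first make three choices that depend on $\eps$ but not on $N$.

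(i) Choose finitely many disjoint closed discs in the open unit square, with total area at least $1-\eps$. Vitali's covering theorem provides them. The {\it core} of a disc is the concentric disc with $1-\eps$ times its radius. The cores have total area at least $1-3\eps$.

(ii) Choose disjoint closed discs $V_1,\dots,V_m$ in the annulus $1-\eps<|a|<1$ such that, for all $a_l\in V_l$ and $|z|\le1-\eps$,
\begin{equation}
\sum_{l=1}^m\frac{(1-|a_l|^2)(1-|z|^2)}{|1-\bar a_lz|^2}\ge(1-\eps)\sum_{l=1}^m(1-|a_l|^2).\label{pois}
\end{equation}
To see that they exist, note that the Poisson kernel $(1-|z|^2)/|1-\bar az|^2$ has mean one over $|a|=1$. It is also uniformly continuous on $\{|a|\le1,\ |z|\le1-\eps\}$. We may thus centre $V_l$ at $(1-\tau)e^{2\pi il/m}$, with $m$ large and $\tau$ small, and take the radii so small that the weights $1-|a_l|^2$ are nearly equal. We call the rescaled copies of the $V_l$ in each disc from (i) its {\it windows}.

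(iii) Divide the unit square into $p^2$ equal cells. Take $p$ so large that each window contains a cell, and the cells not contained in a core have total area at most $4\eps$.

Now define $R$ by $NR^2=\min(L^2,\sqrt{LN})$. Then
\[
R\to0,\qquad NR^2/L\to\infty,\qquad\log(NR^2)=o(L).
\]
Use the grid of mesh $h=R/p$, and group its cells into squares of side $R$. Place a scaled copy of the above pattern in each square whose $p^2$ cells are all typical. These squares contain all but $o(N)$ eigenvalues.

Consider one of the resulting discs, with centre $c$ and radius $r\le R$, and use the coordinate $(\lambda-c)/r$ in it. Each window contains at least a constant multiple of $NR^2$ eigenvalues. The whole disc contains $n=O(NR^2)$ eigenvalues, so $\log n=o(L)$. These estimates are uniform over the discs.

Select eigenvalues $a_j$ in rounds, taking one from each window in every round. Stop as soon as $\sum_j(1-|a_j|^2)\ge(1+4\eps)Lg(c)$. This takes $O(L)$ rounds, so the windows contain enough eigenvalues for large $N$. The corresponding block $S$ has
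\begin{equation}
d(S)^2\le(1+4\eps)Lg(c)+m .\label{dS2}
\end{equation}
For each Blaschke factor,
\[
-\log\Big|\frac{z-a}{1-\bar az}\Big|^2\ge1-\Big|\frac{z-a}{1-\bar az}\Big|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}.
\]
By (\ref{pois}), throughout the core,
\[
\log|b(z)|^{-2}\ge(1-\eps)(1+4\eps)Lg(c)\ge(1+2\eps)Lg(c).
\]

Attach to $S$, as in (\ref{Y}), all eigenvalues $z_k$ of the core whose targets satisfy $\log K_k\le(1+\eps)Lg(c)$. As $t_k$ increases from $0$ to $n^{-1/2}$, the overlap (\ref{leaf}) increases continuously from $1$ to at least $|b(z_k)|^{-2}/n$. For large $N$ this last value exceeds $K_k$. We can therefore choose each $t_k\le n^{-1/2}$ so that $O_{kk}=K_k$, and then $|t|\le1$.

Let $A$ be the direct sum of the blocks $c\mathbf 1+rY$ and a diagonal matrix carrying all remaining eigenvalues. An eigenvalue can fail to be attached for three reasons. It may lie outside the squares used, or its target may be too large, and each of these concerns $o(N)$ eigenvalues. Or it may lie in a typical cell of a used square that is not contained in a core. By (iii), this concerns at most $8\eps N|\cD|\max\varrho$ eigenvalues.

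By (\ref{cost}) and (\ref{dS2}),
\begin{align*}
\delta\Phi&\le(1+4\eps+o(1))\,L\sum_{\rm discs}r^2g(c)w(c)\\
&\le(1+4\eps+o(1))\,LI,
\end{align*}
because the discs are disjoint, lie in $\cD$, have areas $\pi r^2$ and shrink uniformly. Now let $\eps=\eps_N$ tend to zero sufficiently slowly. Then $O_{kk}=K_k$ for all but $o(N)$ indices, and $\delta\Phi\le(I+o(1))L$. Part (a) gives the reverse inequality.

In the symmetric case, carry out the construction only in the squares of the upper half-plane and add the complex conjugates of the blocks. For any matrix $Z$, the sum $Z\oplus\bar Z$ is unitarily equivalent to a real matrix. The same holds for the diagonal matrix of remaining eigenvalues, which are closed under conjugation. The estimates are unchanged, and this completes the proof.

\subsection*{The Ginibre ensemble}

The eigenvalues of the complex Ginibre matrix $X$ form a determinantal process~\cite{Gin}. Its one- and two-point intensities satisfy
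\[
\rho_1\le N/\pi,\qquad\rho_2(z,z')\le\rho_1(z)\rho_1(z'),
\]
and $\rho_1/N$ converges in $L^1$ to the uniform density on the unit disc. The spectral radius tends to one and $\|X\|\to2$. We may take $\cK=\{|\lambda+\mu|\le(1+\mu)/2\}$, $\cD=\{|\lambda+\mu|<1\}$ and $\varrho=1/\pi$.

The bound on $\rho_2$ gives $\mathrm{Var}\,n(Q)\le\mathbb E\,n(Q)$. Summing over the $O(h^{-2})$ cells that meet $\cK$, the Cauchy-Schwarz inequality yields
\[
\sum_Q\mathbb E\,|n(Q)-\mathbb E\,n(Q)|=O(\sqrt N/h)=o(N).
\]
Together with the convergence of $\rho_1/N$, this proves (R1). Condition (R2) follows from
\[
\mathbb E\sum_kc_k(h)\le\frac{N^2}\pi\int2\log_+\frac h{|z|}\,d^2z=N^2h^2 .
\]

The map $\lambda\mapsto1/(i\omega-\lambda)$ sends $\cD$ to a disc of radius $1/(\omega^2+\mu^2-1)$, and its Jacobian is $|i\omega-\lambda|^{-4}$. By (\ref{w}),
\[
\frac1\pi\int_{\cD}w\,d^2\lambda=\frac1\pi\int\frac{\omega^2\,d\omega}{(\omega^2+\mu^2-1)^2}=\frac1{2\sqrt{\mu^2-1}} .
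\]
Theorem 3 with $g=1$ and $L=\log K$ now gives (\ref{gin}).

For the Corollary we use Theorem 1.1 of Bourgade and Dubach~\cite{BD}. Conditionally on an eigenvalue of $X$ being equal to $z$, the ratio $O_{kk}/[N(1-|z|^2)]$ converges in law to the reciprocal of a Gamma variable of shape two. The convergence is uniform for $z$ in compact subsets of the open unit disc. Hence the targets $K_k=O_{kk}(X)$ satisfy the hypothesis of Theorem 3 with $L=\log N$ and $g=1$.

Finally, $\|X\|_F^2/N\to1$, and the mean squared modulus of the eigenvalues of $X$ tends to $1/2$. Thus $d(A)^2=(1/2+o(1))N$, while $\|A\|\le\mu+2+o(1)$. The extensive lower bound in the Corollary follows from (\ref{crude}).

\end{document}
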